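# K-SVD denoising does not converge: An oscillation law and a convergent modification

Claude

*Autonomous unpublished manuscript*

**Abstract**—K-SVD is a standard method for learning a dictionary from noisy signals. In denoising experiments, Bao, Ji, Quan and Shen observed that its coefficients fail to converge, and they designed proximal methods that do. This paper proves that the failure occurs with high probability in a standard random sparse model. We analyze K-SVD as it is used for denoising, with error-constrained orthogonal matching pursuit, sequential SVD updates and a fixed training set. The dictionary is incoherent, and the error tolerance is slightly above the noise level. Started near the true dictionary, K-SVD stays near it. After logarithmically many iterations, however, certain signals gain and lose one atom at alternate iterations forever. We determine their number by an explicit formula whose main term does not depend on the sample size. Once the atoms are sufficiently correlated relative to the tolerance, neither the dictionary nor the codes converge, and there is no fixed point near the true dictionary. The same holds for approximate K-SVD and for the method of optimal directions. In the same model, one extra comparison per signal makes K-SVD converge linearly.

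**Index Terms**—dictionary learning, sparse coding, K-SVD, orthogonal matching pursuit, convergence analysis

## 1 Introduction

Dictionary learning looks for unit vectors $d_1,\dots,d_m\in\mathbb R^n$, called atoms, such that each training signal $y_1,\dots,y_p$ is close to a combination of a few of them. With $D=(d_1,\dots,d_m)$, a common formulation is

$$\min_{D,\{c_i\}}\ \sum_{i=1}^p \tfrac12\|y_i-Dc_i\|^2+\lambda\|c_i\|_0 . \tag{1}$$

### 1.1 Overview of the problem

The K-SVD method [2] alternates between coding the signals and refining the atoms. In its denoising form [3], orthogonal matching pursuit (OMP) adds atoms to the code of a signal until the residual norm falls below a tolerance $\varepsilon$ tied to the noise level. Each atom and its coefficients are then replaced by a best rank-one approximation.

The coding step need not decrease (1), so descent arguments do not apply. Bao et al. [1, Fig. 1] plotted the increments of the coefficient matrix in a denoising experiment and found that they do not vanish. This observation motivated their globally convergent algorithms.

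### 1.2 Motivations and our contributions

An experiment leaves the cause open. The increments could come from a long transient, a poor initialization, too few samples, or data that are not really sparse. We show that K-SVD fails to converge when all of these are excluded.

1. **An oscillation law** (Theorem 3.2). For $s$-sparse signals with Gaussian noise of variance $\sigma^2$, we count the supports that change at each iteration. For $s=2$ and true atoms $\phi_a$, the main term is
$$\frac34\,mn\sigma^2\cdot\operatorname*{mean}_{a\ne b}\frac{|\langle\phi_a,\phi_b\rangle|}{1-\langle\phi_a,\phi_b\rangle^2}.$$
It depends neither on the sample size nor on the iteration number.

2. **Absence of fixed points** (Corollary 3.3). Under an explicit correlation condition, no dictionary near the true one is stationary for its own OMP codes. A more accurate dictionary update therefore cannot produce a fixed point there.

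3. **A convergent modification** (Theorem 3.5). If a new support is accepted only when it lowers (1), the whole sequence converges linearly. No proximal term or bound on the coefficients is needed.

The results are local and high-dimensional, with fixed sparsity. Section 5 lists the cases they leave open.

## 2 Related Work

Existing analyses are either deterministic or statistical.

Deterministic analyses treat algorithms designed to decrease an objective. The proximal schemes of [7], [8] converge as whole sequences by the Kurdyka–Łojasiewicz inequality, and [1] develops this approach for (1). Convergence to the stationary set is proved in [9] for methods based on convex approximation. These results do not cover K-SVD with OMP. Its inventors noted that inexact pursuit can destroy monotonicity, and suggested keeping the old code when it is better [2]. The test in Section 3.4 is the penalized form of their suggestion. Our contribution there is the convergence theorem.

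Statistical analyses assume a generating dictionary. Schnass [10] locates a local minimum of the K-SVD criterion near it. Local recovery by other alternating schemes is proved in [11], [12], [13]. The closest work is that of Ruetz and Schnass [14]. They treat the method of optimal directions (MOD) [5] and a simplified approximate K-SVD, and prove geometric contraction down to a target accuracy, using thresholding and a fresh batch at each iteration. Spurious fixed points of a related method are studied in [15]. The analysis of distributed K-SVD in [16] replaces OMP by the lasso. We are not aware of an earlier proof that K-SVD fails to converge in a generative model.

Our effect comes from reusing the training set, since each signal then reacts to its own influence on the dictionary. Separating this reaction from the influence of the other signals is the idea of the cavity method [17]. Oscillations of period two are familiar in parallel threshold networks [18]. We use no theorem from either source. The probabilistic argument rests on the principle of deferred decisions [19], and the analysis of OMP adapts the coherence argument of [6].

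## 3 Algorithms and Convergence Analysis

### 3.1 Preliminaries

The Euclidean and Frobenius norms are written $\|\cdot\|$, the spectral norm $\|\cdot\|_2$, and the largest column norm $\|\cdot\|_\infty$. The codes $c_i$ are the rows of $C\in\mathbb R^{p\times m}$, so that $Y\approx DC^\top$. For an index set $T$, let $D_T$ be the sub-dictionary, $D_T^\dagger$ its pseudo-inverse, and $P_T=I-D_TD_T^\dagger$. We write $z_+=\max(z,0)$.

---

**Algorithm 1** K-SVD with error-constrained OMP

For $k=0,1,\dots$, starting from $D=D^k$:

(a) *Sparse approximation.* For each $i$, start with $T=\emptyset$. While $\|P_Ty_i\|>\varepsilon$, add to $T$ an index maximizing $|\langle d_a,P_Ty_i\rangle|$. Call the result $T_i^k$. Let $C^k$ consist of the least-squares codes on these supports.

(b) *Dictionary refinement.* Visit the atoms in any order. For atom $a$, let $E$ have the columns $y_i-\sum_{b\ne a}c_{ib}d_b$ and let $v=(c_{ia})_i$, where $i$ ranges over the signals with $a\in T_i^k$. Repeat $q$ times
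$$u\leftarrow Ev/\|Ev\|,\qquad v\leftarrow E^\top u,$$
and replace $d_a$ by $u$ and $(c_{ia})_i$ by $v$. The resulting dictionary is $D^{k+1}$.

---

Finite $q\ge1$ gives approximate K-SVD [4]. The original K-SVD is the case $q=\infty$, where $u$ is the leading left singular vector, signed so that $\langle u,d_a\rangle\ge0$. We also allow step (b) to be replaced by MOD, which normalizes the columns of $YC(C^\top C)^{-1}$. The variant and the order of the atoms may change between iterations.

### 3.2 Problem formulation

Fix $s\ge2$ and a dictionary $\Phi=(\phi_1,\dots,\phi_m)$ with unit columns. The $p\ge3$ signals are independent and have the form

$$y_i=\Phi x_i+g_i. \tag{2}$$

The support $S_i$ of $x_i$ is a uniformly random set of size $s$. The nonzero entries are independent and uniform on $[-1,1]$. The noise $g_i\sim N(0,\sigma^2I_n)$ is independent of $x_i$. Define the noise energy $\nu$ and the excess tolerance $\tau>0$ by

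$$\nu=n\sigma^2,\qquad \varepsilon^2=\nu+\tau^2 .$$

Throughout, $K,K_1,\dots$ and the constants implicit in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend only on $s$. The number $\eta>0$ is a sufficiently small constant, chosen after them.

**Assumption 3.1.** *The parameters satisfy:*

1. $|\langle\phi_a,\phi_b\rangle|\le\eta^2$ *for* $a\ne b$;
2. $0<\nu\le1$ *and* $\tau\log p\le\eta$;
3. $m\ge\tau^{-2}$, $\ n\ge\eta^{-2}\tau^{-4}\log p$, *and* $\ p\ge\eta^{-2}\tau^{-2}m^2\log p$.

Overcomplete dictionaries are allowed; see Section 4. We work in the neighborhood

$$\mathcal N=\{D:\ \|d_a\|=1\ \text{for all }a,\ \ \|D-\Phi\|_\infty\le\delta\},\qquad \delta=\sqrt\eta\,\tau^2 .$$

The law is expressed through one random variable. Choose uniformly a set $A$ of $s-1$ indices and an index $b\notin A$. Let $x$ be independent and uniform on $[-1,1]^A$, and put

$$Z=\nu\,\frac{|\langle x,\Phi_A^\dagger\phi_b\rangle|}{\|\phi_b-\Phi_A\Phi_A^\dagger\phi_b\|^2}. \tag{3}$$

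Incoherence gives $0\le Z\le1$ and $\|\Phi_A^\dagger\phi_b\|\asymp\sum_{a\in A}|\langle\phi_a,\phi_b\rangle|$. Hence $\mathbb EZ\asymp\nu\bar\mu$, where $\bar\mu$ is the mean of $|\langle\phi_a,\phi_b\rangle|$ over $a\ne b$.

### 3.3 Persistent oscillation of K-SVD

**Theorem 3.2** (Oscillation law). *Suppose Assumption 3.1 holds, and let*
$$\Lambda_\pm=\tfrac32\,m\,\mathbb E\,(Z\pm K\tau\log p)_+ .$$
*With probability at least $1-1/p$, there are index sets $\mathcal P\subseteq\mathcal V$ with*
$$\Lambda_--K\sqrt{\Lambda_-\log p}\ \le\ |\mathcal P|\ \le\ |\mathcal V|\ \le\ \Lambda_+ \tag{4}$$
*such that every run of Alg. 1 with $D^0\in\mathcal N$ has the following properties.*

1. *For $k\ge1$, we have $D^k\in\mathcal N$ and $\|D^k-\Phi\|_\infty\le K\eta\tau^2$.*
2. *For $k\ge\log_2p$, the support $T_i^k$ is constant if $i\notin\mathcal V$. If $i\in\mathcal P$, it alternates at every iteration between $S_i$ and $S_i\setminus\{b_i\}$, for a fixed $b_i\in S_i$.*
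3. *For $k\ge\log_2p$,*
$$\tfrac14\tau^2|\mathcal P|\le\|C^{k+1}-C^k\|^2\le K\tau^2(|\mathcal V|+1).$$
*If $\mathcal P\neq\emptyset$, then also $\|D^{k+1}-D^k\|_\infty\ge\tau^2m/(Kp)$.*

*Proof:* see Appendices A and B. □

In particular, the number of supports that change at each iteration $k\ge\log_2p$ is

$$\tfrac32\,m\,\big(\mathbb EZ+O(\tau\log p)\big). \tag{5}$$

**Corollary 3.3** (No fixed point). *Suppose also that one of the following holds, with $K'=K'(s)$ large enough:*

*(a) $\nu\bar\mu\ge K'\tau\log p$;*

*(b) at least $Lm$ ordered pairs $a\neq b$ satisfy $|\langle\phi_a,\phi_b\rangle|\ge\gamma$, where $\nu\gamma\ge K'\tau\log p$ and $\nu\gamma L\ge K'\log p$.*

*Then the following statements hold with probability at least $1-1/p$. For every $D^0\in\mathcal N$, neither $D^k$ nor $C^k$ converges. From no initialization does $D^k$ converge to a point within distance less than $\delta$ of $\Phi$. No $D\in\mathcal N$ satisfies the stationarity equation $(Y-DC^\top)C=0$ with its own OMP codes $C$.*

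*Proof:* In case (a), $\Lambda_-\gtrsim m\nu\bar\mu\ge K'\log p$. In case (b), $Z\gtrsim\nu\gamma$ with probability $\gtrsim L/m$, so $\Lambda_-\gtrsim\nu\gamma L$. In both cases (4) gives $\mathcal P\ne\emptyset$, and part 3 of the theorem rules out convergence. A sequence converging to an interior point of $\mathcal N$ would enter $\mathcal N$. A solution of the stationarity equation would generate a constant run of MOD. □

**Remark 3.4** (Informal mechanism). Let $y=\phi_a+\beta\phi_b+g$, where $|\beta|\approx\tau$ and $\beta\langle\phi_a,\phi_b\rangle<0$. If OMP keeps $b$, the coefficient of $a$ is about $1$. If OMP drops $b$, that coefficient is smaller. The dictionary update moves $d_a$ toward the noise $g$ in proportion to this coefficient. Keeping $b$ therefore lets $d_a$ alone fit $y$ better, and OMP drops $b$ at the next iteration. Dropping $b$ has the opposite effect. The range of $\beta$ for which this happens has length proportional to $m/p$. There are $p$ signals, so the sample size cancels.

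### 3.4 A convergent modification

---

**Algorithm 2** K-SVD with an acceptance test

Fix $\lambda>0$. Run Alg. 1 with any $1\le q\le\infty$, with one change for $k\ge1$. Accept the OMP support of $y_i$ only if its cost
$$\tfrac12\|P_Ty_i\|^2+\lambda|T|$$
at $D^k$ is smaller than that of $T_i^{k-1}$. Otherwise keep $T_i^{k-1}$. Use least-squares codes in both cases.

---

**Theorem 3.5** (Linear convergence). *Under Assumption 3.1, the following holds with probability at least $1-1/p$ for every run of Alg. 2 with $D^0\in\mathcal N$. The supports are eventually constant, and $(D^k,C^k)$ converges linearly to a critical point $(\bar D,\bar C)$ of (1). Moreover $\|\bar D-\Phi\|_\infty\le K\eta\tau^2$, and for all large $k$,*
$$\|D^{k+1}-\bar D\|_\infty\le\tfrac12\|D^k-\bar D\|_\infty .$$

*Proof:* see Appendix C. □

## 4 Examples

In both examples $\nu=1$, $p=n^3$ and $n\to\infty$. Assumption 3.1 holds for large $n$.

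### 4.1 Atoms with a small common component

Let $m=4n$, $\tau=(\log n)^{-2}$ and $\mu_0=\eta^2/2$. Take
$$\phi_a=\sqrt{\mu_0}\,e_1+\sqrt{1-\mu_0}\,\psi_a,$$
where the $\psi_a\perp e_1$ are unit vectors whose pairwise inner products are uniformly $o(1)$. Then $\mathbb EZ\asymp1$ and $\tau\log p\to0$. By (5), the number of supports that change at each iteration is $(1+o(1))\frac32m\,\mathbb EZ$, which is proportional to the number of atoms.

### 4.2 A union of two orthonormal bases

Let $n$ be a power of $8$ and $\tau=n^{-1/5}$. Take $\Phi=(I,H)$, where $H$ is block diagonal with normalized Hadamard blocks of size $n^{1/3}$. This is a tight frame whose coherence $n^{-1/6}$ tends to zero. Corollary 3.3(b) applies with $\gamma=n^{-1/6}$ and $L=n^{1/3}$, and $|\mathcal P|\gtrsim n^{1/6}$ signals oscillate forever.

## 5 Summary and Future Work

We described the long-time behavior of K-SVD denoising near a generating dictionary. Its iterates are accurate, but the error-based stopping rule forces a predictable number of codes to oscillate. An acceptance test removes the oscillation. This gives a rigorous basis for the concern raised in [1].

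Several cases remain open. Our constants do not cover the $8\times8$ patches and the tolerance used in image experiments. The lower bound in (4) is void when all inner products between atoms are below order $\tau\log p/\nu$. We have not treated OMP with a fixed number of atoms, growing sparsity, or the dynamics far from $\Phi$.

## Appendix A: Estimates for One Iteration

Put $I_a=\{i:a\in S_i\}$ and
$$N=\frac{ps}{3m}=\mathbb E\sum_ix_{ia}^2 .$$
Assumption 3.1 gives $\tau\le\eta$, $\ 1/m\le\eta^2$, $\ N\gtrsim(\eta\tau^2)^{-2}$ and $\tau^2N/m\gtrsim\log p$.

**Weak and strong coefficients.** Let $\theta_j=2\tau4^j$. If $|x_{ia}|>\theta_0$ for all $a\in S_i$, set $W_i=\emptyset$ and $j_i=0$. Otherwise let $j_i<s$ be the least $j\ge0$ for which no $|x_{ia}|$ lies in $(\theta_j,\theta_{j+1}]$, and set
$$W_i=\{a\in S_i:|x_{ia}|\le\theta_{j_i}\}.$$
The indices in $W_i$ are *weak*, and those in $A_i=S_i\setminus W_i$ are *strong*. Weak coefficients are $O(\tau)$. In magnitude, each strong coefficient exceeds $2\tau$ and exceeds four times each weak one.

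Let $\beta_i$ be the vector of weak coefficients, and let $\bar x_i$ be $x_i$ with these set to zero. Let $\mathcal G$ be the σ-field generated by all $S_i,W_i,j_i,\bar x_i,g_i$. Given $\mathcal G$, the $\beta_i$ are independent. Each is uniform on a set $B_i^0$ of volume $\asymp\tau^{|W_i|}$, because $B_i^0/\tau$ is one of finitely many fixed sets.

We call $i$ *simple* if $|W_i|=1$. This means that one coefficient has magnitude at most $2\tau$ and the others exceed $8\tau$. In that case $B_i^0=[-2\tau,2\tau]$.

**Lemma A.1.** *There is an event $\mathcal E\in\mathcal G$ of probability at least $1-1/(4p)$ on which the following hold for all $i\ne j$ and $a\ne b$.*

1. *The numbers $\|g_i\|^2-\nu$, $\langle g_i,g_j\rangle$ and $\langle g_i,\phi_a\rangle$ are $O(\eta\tau^2)$.*
2. *$\|(g_i)_{i\in I_a}\|_2=O(\eta\tau^2\sqrt N)$.*
3. *$\sum_i\bar x_{ia}^2=N+O(\tau N)$ and $\sum_i\bar x_{ia}\bar x_{ib}=O(\tau N/m)$.*
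4. *$I_a\cap I_b$ has $O(N/m)$ elements, of which $O(\tau N/m)$ have $W_i\ne\emptyset$.*
5. *Only $O(\tau^2p)$ signals have $|W_i|\ge2$.*

*Proof:* We use standard tail bounds [20] and a union bound over $O(p^2)$ events. Gaussian and chi-square tails bound the numbers in item 1 by $O(\sqrt{\log p/n})$. Given $S_i$, the events $W_i\ne\emptyset$ and $|W_i|\ge2$ have probabilities $O(\tau)$ and $O(\tau^2)$. Items 4 and 5 therefore follow from Chernoff's inequality, and they imply $|I_a|=O(N)$. Bernstein's inequality gives item 3 with $x$ in place of $\bar x$, and the replacement changes each term by $O(\tau)$. The Gaussian matrix in item 2 has norm $O(\sigma(\sqrt n+\sqrt N))=O(1+\sqrt{N/n})$. □

For the rest of this appendix we work on $\mathcal E$.

We need to track both the size of an error and its correlation with the noise. Write $v=O_*(e)$ if
$$\|v\|=O(\eta e)\quad\text{and}\quad\max_i|\langle g_i,v\rangle|=O(\tau e).$$
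For matrices the notation applies to every column. Any vector of norm $O(\tau e)$ is $O_*(e)$. For $D\in\mathcal N$ we have $\langle g_i,d_a\rangle=O(\delta)$, so $O(\eta e)\,d_a$ is also $O_*(e)$.

Three estimates will be used repeatedly:

$$\sum_{i\in I_a}t_ig_i=O(\eta\tau^2N)\quad\text{if all }t_i=O(1), \tag{6}$$

$$Dw=O_*(t)\quad\text{if }D\in\mathcal N\text{ and all }w_b=O(t/m), \tag{7}$$

$$\sum_b\Big|\sum_ic_{ia}c'_{ib}-N\mathbf 1_{a=b}\Big|=O(\tau N). \tag{8}$$

In (8), the vectors $c_i,c_i'$ are supported in $S_i$ and equal $\bar x_i+O(\tau)$. Estimates (6) and (8) follow from items 2–4. For (7), use $\|\Phi w\|^2\le\|w\|^2+\eta^2\|w\|_1^2$, and note that $\|(D-\Phi)w\|$ and $\langle g_i,Dw\rangle$ are $O(\delta\|w\|_1)$.

**Configurations.** A *configuration* $\omega$ assigns to every $i$ a vector of weak coefficients in $[-\theta_{j_i},\theta_{j_i}]^{W_i}$ and a support $T_i$ with $A_i\subseteq T_i\subseteq S_i$. The weak coefficients need not be the true ones. Together with $\mathcal G$ they define $x_i$, and $y_i$ through (2).

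For $D\in\mathcal N$, let $c_i=c_i(D;\omega)$ be the least-squares code on $T_i$ and let $r_i$ be its residual. The Gram matrices involved are $I+O(\eta)$, so $c_i$ and $r_i$ are $O(1)$-Lipschitz in $D$. Moreover,

$$c_i=\bar x_i+O(\tau),\qquad r_i=g_i+O(\tau). \tag{9}$$

Define $F(D;\omega)=(Y-DC^\top)C$. Its columns are $F_a=\sum_ic_{ia}r_i$, and $F_a\perp d_a$.

**Lemma A.2.** *For every $\omega$ and all $D,D'\in\mathcal N$,*

$$\|F(\Phi;\omega)\|_\infty=O(\eta\tau^2N), \tag{10}$$

$$F(D';\omega)-F(D;\omega)=-N(D'-D)+O_*(N\|D'-D\|_\infty). \tag{11}$$

*Proof:* At $D=\Phi$ we have $r_i=g_i+\Phi(x_i-c_i)$. Here $x_i-c_i$ is $O(\eta\tau^2)$ if $W_i=\emptyset$, and $O(\tau)$ otherwise. By (6) and item 4 of Lemma A.1,
$$F_a=t\phi_a+\Phi w+O(\eta\tau^2N)$$
for some scalar $t$ and some $w$ with entries $O(\tau^2N/m)$. Projecting onto $\phi_a^\perp$ and applying (7) gives (10).

For (11), let $\Delta=D'-D$ and $e=\|\Delta\|_\infty$. Then
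$$c'_{ia}r_i'-c_{ia}r_i=(c'_{ia}-c_{ia})r_i'-c_{ia}\Delta c_i'-c_{ia}D(c_i'-c_i).$$
Sum over $i\in I_a$. The first term gives $O(\tau Ne)$, by (6) and (9). The second gives $-N\Delta_a+O(\tau Ne)$, by (8). The third gives a multiple of $d_a$ plus $O_*(Ne)$, by (7). Thus
$$F_a'-F_a+N\Delta_a=td_a+O_*(Ne)$$
for some scalar $t$.

Take the inner product with $d_a$. We have $\langle F_a,d_a\rangle=0$ and $\langle\Delta_a,d_a\rangle=O(e^2)$. Also $\langle F_a',d_a\rangle=-\langle F_a',\Delta_a\rangle=O(\tau Ne)$, by (6) and (9). Hence $t=O(\eta Ne)$, which proves (11). □

**Lemma A.3.** *Apply any variant of step (b) to $D\in\mathcal N$, using the signals, supports and least-squares codes of $\omega$. Let $e=\|F(D;\omega)\|_\infty/N$. Then $e=O(\delta)$, and the output $D^+$ satisfies*

$$D^+=D+F(D;\omega)/N+O_*(e). \tag{12}$$

*Consequently $\|D^+-\Phi\|_\infty=O(\eta\tau^2)$, $D^+\in\mathcal N$, and*

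$$F(D^+;\omega)=O_*(\|F(D;\omega)\|_\infty). \tag{13}$$

*Proof:* The bound on $e$ follows from Lemma A.2.

For K-SVD we use induction along the sweep. The hypothesis is that each updated atom has moved by at most $2e$, and that the $j$-th updated coefficient of each signal has moved by at most $2^{j-1}(4s+4)e$. Since $j\le s$, all these changes are $O(e)$.

At the turn of atom $a$, write $d=d_a$, $c=(c_{ia})_i$ and $E=dc^\top+R$. The columns of $R$ are the current residuals
$$\tilde r_i=r_i-\sum_{b\text{ updated}}\big[c_{ib}^+(d_b^+-d_b)+(c_{ib}^+-c_{ib})d_b\big].$$
By (7)–(9) and item 2 of Lemma A.1,
$$Rc=F_a+O_*(Ne),\qquad \|R\|_2=O(\tau\sqrt N),\qquad\|c\|^2=N+O(\tau N).$$

Suppose the entries of $v-c$ obey the inductive bound, as they do for the starting value $v=c$. Then
$$Ev=\langle c,v\rangle d+F_a+O_*(Ne),\qquad\langle c,v\rangle=N+O(\tau N).$$
Since $F_a\perp d$, the vector $Ev/\langle c,v\rangle$ has norm $1+O(\eta e)$. Therefore

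$$u=d+F_a/N+O_*(e), \tag{14}$$

and $\|u-d\|\le2e$ because $\eta$ is small. Using $r_i\perp d$, the next value of $v$ satisfies
$$v_i-c_{ia}=\langle c_{ia}d+\tilde r_i,\,u-d\rangle+\langle\tilde r_i-r_i,\,d\rangle .$$
Its modulus is at most $8e+4(s-1)e$ plus the sum of the earlier coefficient changes of signal $i$. This is within the inductive bound, so (14) holds for every power step.

Finally, the second singular value of $E$ is at most $\|R\|_2<\|Ec\|/\|c\|$. The power steps therefore converge to the leading singular pair, which covers $q=\infty$.

For MOD, the update before normalization is $D+F(C^\top C)^{-1}$. By (8) and a Neumann series, it equals $D+F/N+O(\tau e)$. Normalization changes it by $O(\tau e)$.

This proves (12). The remaining claims follow by combining (12) with (10) and (11). □

Iterating (13) with $\omega$ fixed and using compactness shows that $F(\cdot\,;\omega)$ has a zero $\hat D(\omega)\in\mathcal N$. By Lemma A.2, this zero is unique and lies within $O(\eta\tau^2)$ of $\Phi$.

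**Margins.** For $A_i\subseteq T\subsetneq S_i$ and distinct $b,b'\in S_i\setminus T$, define the *stopping margin* and the *selection margins* of signal $i$ by
$$\|P_Ty_i\|^2-\varepsilon^2\qquad\text{and}\qquad\tau\langle d_b\pm d_{b'},P_Ty_i\rangle .$$
These are functions $h(D,\beta)$ of the dictionary and of the weak coefficients of signal $i$. Let $M_i(D,\beta)$ be the smallest of their absolute values.

**Lemma A.4.** *Let $D,D'\in\mathcal N$ and $\Delta=D'-D$.*

1. *OMP first selects all of $A_i$ and then selects only indices in $W_i$. If no margin vanishes, their signs determine its output.*
2. *If $W_i\ne\emptyset$ and $D$ is fixed given $\mathcal G$, then $\mathbb P(M_i(D,\beta_i)\le t\mid\mathcal G)=O(t/\tau^2)$.*
3. *From $D$ to $D'$, each selection margin changes by $O(\tau\|\Delta\|_\infty)$, and each stopping margin changes by*
$$-2\sum_{a\in A_i}x_{ia}\langle g_i,\Delta_a\rangle+O(\tau\|\Delta\|_\infty). \tag{15}$$

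*Proof:* We drop the index $i$. For $T\subseteq S$, let $\xi=\max_{a\notin T}|x_a|$. From $P_Ty=g+P_TDx+O(\delta)$ and incoherence,

$$\|P_Ty\|^2=\nu+(1+O(\eta))\|x_{S\setminus T}\|^2+O(\delta), \tag{16}$$

and $\langle d_a,P_Ty\rangle=x_a+O(\eta\xi+\delta)$ for $a\notin T$.

By (16), OMP continues while a strong index remains, and it stops if $T=S$. Whenever it continues, $\xi\gtrsim\tau$, so it selects an index with $|x_a|\ge\xi/2$. This index lies in $S$, and it is strong if a strong index remains. The later decisions are exactly the comparisons recorded by the margins. This proves item 1.

For item 2 we may assume $t\le\tau^2/10$. A selection margin is affine in $\beta_b$ with slope at least $\tau/2$, which gives the bound for it. For a stopping margin, fix the coefficients in $T$ and let $z=x_{S\setminus T}\in\mathbb R^l$. The margin has the form

$$z^\top Gz+\langle w,z\rangle-\tau^2+O(\delta),\qquad G=I+O(\eta),\quad w=O(\delta), \tag{17}$$

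where the last term is constant in $z$. If its modulus is at most $t$, then $\|z\|\asymp\tau$, and in that range its radial derivative is $\gtrsim\tau$. Such $z$ fill a volume $O(\tau^{l-2}t)$. The conditional density of $\beta$ is $O(\tau^{-|W|})$, and item 2 follows.

For item 3, the claim about selection margins follows from the Lipschitz continuity of the residual. For a stopping margin, use $r'-r=-\Delta c'-D(c'-c)$ and the normal equations to get
$$\|r'\|^2-\|r\|^2=-\langle\Delta c',r+r'\rangle+O(\|\Delta\|_\infty^2).$$
Now (9) gives (15). □

For a set $U$ of signals, let $\deg U=\max_a|U\cap I_a|$. The next lemma separates the effect of a signal on itself from the effect of the others.

**Lemma A.5.** *Suppose $\omega$ and $\omega'$ agree outside $U$, where $\deg U\le u$ and $u\ge1$. Then, for all $D\in\mathcal N$,*

$$\|F(D;\omega')-F(D;\omega)\|_\infty=O(\tau u). \tag{18}$$

*Suppose further that $D'\in\mathcal N$ and $F(D';\omega')=O_*(\tau u)$. Then $\Delta=D'-\hat D(\omega)$ satisfies $\|\Delta\|_\infty=O(\tau u/N)$ and, for all $i$ and $a$,*

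$$N\langle g_i,\Delta_a\rangle=\nu\big[c_{ia}(\Phi;\omega')-c_{ia}(\Phi;\omega)\big]+O(\tau^2u). \tag{19}$$

*In particular, every margin satisfies, for every admissible $\beta$,*

$$|h(D',\beta)-h(\hat D(\omega),\beta)|=O\big((\tau^2u+\tau)/N\big). \tag{20}$$

*Proof:* Let $f_{ja}$ be the change in $c_{ja}r_j$ from $\omega$ to $\omega'$, evaluated at $\Phi$. It equals
$$\big[c_{ja}(\Phi;\omega')-c_{ja}(\Phi;\omega)\big]g_j$$
plus a combination of the $\phi_b$, $b\in S_j$. All coefficients here are $O(\tau)$. Evaluating at $D$ instead changes $f_{ja}$ by $O(\delta)$. Hence
$$F_a(D;\omega')-F_a(D;\omega)=\sum_{j\in U\cap I_a}f_{ja}+O(\tau^2u),$$
which proves (18).

Take $D=\hat D(\omega)$ and apply (11) to $\omega'$. This gives
$$N\Delta_a=\sum_{j\in U\cap I_a}f_{ja}+O_*(\tau u+N\|\Delta\|_\infty).$$
Taking norms and absorbing the term $O(\eta N\|\Delta\|_\infty)$ yields $\|\Delta\|_\infty=O(\tau u/N)$. Now take the inner product with $g_i$. By item 1 of Lemma A.1, each $j\neq i$ contributes $O(\tau^3)$, and $j=i$ gives the main term of (19). Finally, (20) follows from (19) and item 3 of Lemma A.4. □

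## Appendix B: Proof of Theorem 3.2

Part 1 follows by induction from Lemmas A.3 and A.4.

The difficulty in the other parts is that the iterates depend on every $\beta_i$, so item 2 of Lemma A.4 cannot be applied to them. We reveal the weak coefficients in stages. Each stage produces a reference dictionary that does not use the coefficients still hidden. Until Step 4 we condition on $\mathcal G$ and assume $\mathcal E$.

**Step 1: Successive halving.** Let $t_*$ be the largest integer with $2^{t_*}\le\tau N/K_2$, where $K_2\ge1$ is fixed below. Then $t_*+1\le\log_2p$. Start with the hidden set $U_0=\{i:W_i\ne\emptyset\}$. For each $i\notin U_0$, record the support $S_i$.

At stage $t$, define a configuration $\hat\omega_t$ as follows. A signal in $U_t$ gets weak coefficients zero and support $A_i$. Every other signal gets its true coefficients and its recorded support. Put $\hat D_t=\hat D(\hat\omega_t)$.

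For $t<t_*$ and $i\in U_t$, let $B_i^{t+1}$ be the half of $B_i^t$, by volume, on which $M_i(\hat D_t,\cdot)$ is at most its median. This is well defined because the margins are nonconstant polynomials. Set
$$U_{t+1}=\{i\in U_t:\beta_i\in B_i^{t+1}\}.$$
For $i\in U_t\setminus U_{t+1}$, reveal $\beta_i$ and record its OMP support at $\hat D_t$.

Each cut depends only on information revealed earlier, and it tests each hidden signal separately. By induction, given the history up to stage $t$, the $\beta_i$ with $i\in U_t$ are independent and uniform on $B_i^t$. So each signal survives each stage independently with probability $1/2$.

By Chernoff's inequality and Lemma A.1, except with probability $1/(4p)$,

$$\deg U_t\le u_t:=K_0(\tau N2^{-t}+\log p)\quad\text{for all }t\le t_*, \tag{21}$$

$$\#\{i\in U_{t_*}:|W_i|\ge2\}=O(\tau m+\log p). \tag{22}$$

Here $K_0\ge1$. We assume (21) and (22) in Steps 2 and 3.

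The set $B_i^{t+1}$ has relative volume $2^{-t-1}$ in $B_i^0$. Item 2 of Lemma A.4, read as a volume bound valid for every $D\in\mathcal N$, therefore gives

$$M_i(\hat D_t,\beta)\gtrsim\tau^22^{-t}\quad\text{for }\beta\in B_i^t\setminus B_i^{t+1}. \tag{23}$$

On the other hand, for $t\le t_*$,

$$(\tau^2u_t+\tau)/N=O(\tau+1/K_2)\,\tau^22^{-t}. \tag{24}$$

We choose $K_2$ large and then $\eta$ small. The margin changes given by (20) with $u=u_t$ are then smaller than the lower bound (23). The constants in those uses of (20) do not depend on $K_2$.

**Step 2: Every run follows the reference dictionaries.** Let $\omega^k$ consist of the true coefficients and the supports $T_i^k$. We claim that for $t\le t_*$ and all $k\ge t$,

$$\omega^k=\hat\omega_t\ \text{ outside }U_t,\qquad\|F(D^k;\omega^k)\|_\infty\le K_1\tau u_t. \tag{25}$$

For $t=0$, this follows from item 1 of Lemma A.4 and the bound $\|F\|_\infty=O(\delta N)$.

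Assume (25) for some $t<t_*$, and let $k\ge t$. By (13),
$$F(D^{k+1};\omega^k)=O_*(K_1\tau u_t).$$
Apply Lemma A.5 with $\omega=\hat\omega_t$, $\omega'=\omega^k$ and $D'=D^{k+1}$. By (20), (23) and (24), the margins of each $i\in U_t\setminus U_{t+1}$ have the same signs at $D^{k+1}$ as at $\hat D_t$. So $T_i^{k+1}$ is the recorded support. Signals outside $U_t$ are covered by the induction hypothesis.

Both $\omega^k$ and $\omega^{k+1}$ agree with $\hat\omega_t$ outside $U_t$. Thus (18) gives
$$\|F(D^{k+1};\omega^{k+1})\|_\infty\le O(\eta K_1+1)\,\tau u_t\le K_1\tau u_{t+1},$$
where we used $u_t\le2u_{t+1}$, with $K_1$ large and $\eta$ small. This proves (25).

Write $\hat D=\hat D_{t_*}$, and note that $u_{t_*}=O(\log p)$. For $k\ge t_*$, the supports outside $U_{t_*}$ are constant. By (13) and (25), Lemma A.5 applies with $t=t_*$ as well, and it gives

$$\|D^{k+1}-\hat D\|_\infty=O(\tau\log p/N). \tag{26}$$

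**Step 3: Dynamics of a simple signal.** Let $i\in U_{t_*}$ have $W_i=\{b_i\}$. Put
$$w_i=\Phi_{A_i}^\dagger\phi_{b_i},\qquad\kappa_i=\langle x_{i,A_i},w_i\rangle,\qquad Q_i=\|\phi_{b_i}-\Phi_{A_i}w_i\|^2,\qquad Z_i=\frac{\nu|\kappa_i|}{Q_i}.$$
This signal has a single margin $h$, and OMP keeps $b_i$ exactly when $h>0$.

At the dictionary $\Phi$, its strong least-squares coefficients are $x_{i,A_i}+O(\tau^2)$ in $\hat\omega_{t_*}$. In $\omega^k$ they are
$$x_{i,A_i}+\beta_iw_i\mathbf 1\{b_i\notin T_i^k\}+O(\tau^2).$$
Define
$$h_1(\beta)=h(\hat D,\beta),\qquad h_0(\beta)=h_1(\beta)-2\nu\kappa_i\beta/N .$$
By (15), (19) and (26), there is $\zeta=K_3\tau^2\log p/N$ such that, for all $k\ge t_*$,

$$|h(D^{k+1},\beta_i)-h_{z^k}(\beta_i)|\le\zeta/2,\qquad z^k=\mathbf 1\{b_i\in T_i^k\}. \tag{27}$$

Consider the sets
$$J_i=\{\beta:h_1(\beta)<0<h_0(\beta)\},\qquad X_i=\{\beta:\min(|h_0(\beta)|,|h_1(\beta)|)\le\zeta\}.$$
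If $\beta_i\notin X_i$, then (27) gives $z^{k+1}=\mathbf 1\{h_{z^k}(\beta_i)>0\}$. Consequently:

- if $\beta_i\in J_i\setminus X_i$, then $z^{k+1}=1-z^k$ for all $k\ge t_*$;
- if $\beta_i\notin J_i\cup X_i$, then $z^k$ is constant for $k\ge t_*+1$.

We now compute the lengths of these sets. As in (17), both $h_0$ and $h_1$ are quadratics of the form
$$(Q_i+O(\delta))\beta^2+O(\delta)\beta-\tau^2+O(\delta).$$
Each has one root on either side of zero, with modulus between $0.9\tau$ and $1.1\tau$. Hence $|X_i|=O(\zeta/\tau)=O(\tau\log p/N)$.

If $\kappa_i=0$, then $J_i$ is empty. Otherwise $J_i$ is the interval between the roots $\rho_0$ of $h_0$ and $\rho_1$ of $h_1$ on the side where $\kappa_i\beta<0$. They satisfy
$$\frac{2\nu\kappa_i\rho_0}N=h_1(\rho_0)-h_1(\rho_1)=(\rho_0-\rho_1)\big(Q_i(\rho_0+\rho_1)+O(\delta)\big).$$
This first gives $\rho_0-\rho_1=O(1/N)=O(\delta)$. The last factor is then $2Q_i\rho_0(1+O(\tau))$, so $|J_i|=(Z_i+O(\tau))/N$. With $\alpha=K_4\tau\log p$, we obtain

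$$|J_i\setminus X_i|\ge\frac{(Z_i-\alpha)_+}N,\qquad|J_i\cup X_i|\le\frac{Z_i+\alpha}N. \tag{28}$$

We also have $J_i\subseteq B_i^{t_*}$. Indeed, $\beta\in J_i$ implies $h_1(\beta)=O(\tau/N)$. Apply (20) with $\omega=\hat\omega_t$, $\omega'=\hat\omega_{t_*}$ and $D'=\hat D$. It gives $M_i(\hat D_t,\beta)=O((\tau^2u_t+\tau)/N)$. By (23) and (24), no stage removes $\beta$.

**Step 4: Counting.** For each simple $i\in U_{t_*}$, choose sets $J_i^\pm\subseteq B_i^{t_*}$ of measure exactly $(Z_i\pm\alpha)_+/N$, with
$$J_i^-\subseteq J_i\setminus X_i,\qquad J_i^+\supseteq(J_i\cup X_i)\cap B_i^{t_*}.$$
This is possible by (28) and because $|B_i^{t_*}|\ge4/N$. We remove or add points from left to right, so the choice is measurable and uses only the revealed history. If (21) or (22) fails, choose any subsets of $B_i^{t_*}$ with these measures.

Let $\chi_i^\pm$ be the indicator that $i$ is simple, $i\in U_{t_*}$ and $\beta_i\in J_i^\pm$. Given $\mathcal G$, the probabilities of surviving each stage and of passing this last test do not depend on the history. For each sign, the $\chi_i^\pm$ are therefore conditionally independent, with means
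$$\pi_i^\pm=\mathbf 1\{i\text{ simple}\}\,\frac{(Z_i\pm\alpha)_+}{4\tau N}.$$
Off $\mathcal E$, define them as conditionally independent Bernoulli variables with the same means. Each $\pi_i^\pm$ depends only on signal $i$. Hence, unconditionally, $\sum_i\chi_i^\pm$ is binomial.

A signal is simple with probability $2\tau s(1-8\tau)^{s-1}$. Since $N=ps/(3m)$,
$$\mathbb E\sum_i\chi_i^\pm=\tfrac32\,m\,(1-8\tau)^{s-1}\,\mathbb E\big[(Z_1\pm\alpha)_+\mid1\text{ simple}\big].$$
A uniform coefficient conditioned on $|x|>8\tau$ can be coupled with an unconditioned one so that they differ by at most $8\tau$. So we may take $Z_1=Z+O(\tau)$. The two means are then, respectively, at least $\Lambda_-$ for the minus sign and at most $\frac32m(\mathbb EZ+O(\tau\log p))$ for the plus sign.

Define
$$\mathcal P=\{i:\chi_i^-=1\},\qquad\mathcal V=\{i:\chi_i^+=1\}\cup\{i\in U_{t_*}:|W_i|\ge2\}.$$
Chernoff's inequality and (22) give (4), with a further failure probability of at most $1/(2p)$. For the upper bound we use $m\ge\tau^{-2}$, which implies $\sqrt{m\log p}+\log p=O(m\tau\log p)$. The total failure probability is at most $1/p$. The sets $\mathcal P\subseteq\mathcal V$ were built without reference to any run, and part 2 follows from Steps 2 and 3.

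**Step 5: Increments.** Let $k\ge t_*+1$. For $i\in\mathcal P$, the coefficient of $b_i$ alternates between $0$ and $\beta_i+O(\delta)$, where $|\beta_i|\ge0.9\tau$. This gives the lower bound on $\|C^{k+1}-C^k\|$.

Codes in $\mathcal V$ change by $O(\tau)$, by (9). The others change by $O(\tau\log p/N)$, by (26). Since $p(\log p/N)^2=O(1)$, the upper bound follows.

For $i\in\mathcal P$, (27) shows that $h(D^k,\beta_i)$ alternates in sign and has modulus at least $\zeta/2$. This margin is $O(1)$-Lipschitz in $D$. Hence $\|D^{k+1}-D^k\|_\infty\gtrsim\zeta\gtrsim\tau^2m/p$. □

## Appendix C: Proof of Theorem 3.5

We condition on $\mathcal G$ and assume $\mathcal E$. Every support used by Alg. 2 is an OMP output at the current or an earlier iterate. By induction, Lemmas A.3 and A.4 show that each $\omega^k$ is a configuration and that $\|D^k-\Phi\|_\infty=O(\eta\tau^2)$ for $k\ge1$.

**Convergence of the dictionary.** The cost $\frac12\|Y-DC^\top\|^2+\lambda\sum_i|T_i|$ does not increase in any step. Let $e_k=\|F(D^k;\omega^k)\|_\infty/N$, and take an atom $a$ attaining this maximum. Its first power step lowers the cost by at least $\frac12\|Ec\|\,\|u-d_a\|^2$, which is $\gtrsim Ne_k^2$ by (14). Further power steps, or an exact SVD, can only lower it more. Hence $e_k\to0$, and (12) gives $D^{k+1}-D^k\to0$.

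For the given data there are finitely many support patterns. Every cluster point of $D^k$ is one of the corresponding points $\hat D(\omega)$. A bounded sequence with vanishing increments and finitely many cluster points converges, so $D^k\to\bar D$.

For large $k$, the pattern $\omega^k$ is one that occurs infinitely often, and therefore $F(\bar D;\omega^k)=0$. By (11) and (12),
$$\|D^{k+1}-\bar D\|_\infty=O(\eta)\,\|D^k-\bar D\|_\infty .$$

**Convergence of the codes.** Suppose the support of some signal $i$ changes infinitely often. The changes that occur infinitely often contain a cycle. None of them increases the cost of signal $i$ at $\bar D$, so two distinct supports $T,T'$ have equal cost at $\bar D$. We show that such a tie has probability zero.

Fix a support pattern, a signal $i$, and distinct $T,T'$ between $A_i$ and $S_i$. The map $F$ is an analytic tangent vector field on the product of spheres. By (11), its derivative at $\hat D(\omega)$ is invertible. The implicit function theorem shows that $\hat D(\omega)$ is analytic in the weak coefficients, which range over a product of cubes. So the difference between the costs of $T$ and $T'$ at $\hat D(\omega)$ is analytic too.

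This difference is not constant. Choose $b$ in exactly one of $T,T'$, set the other weak coefficients to zero, and move $x_{ib}$ from $0$ to $2\tau$. By (16), the difference changes by at least $\tau^2$. Its zero set is therefore null. A finite union over patterns, signals and pairs shows that almost surely there is no tie.

The supports are thus eventually constant, and $C^k$ is then a Lipschitz function of $D^k$. So $C^k$ converges linearly. At the limit, $F=0$ and the codes satisfy the normal equations on their supports. These are the conditions for a critical point of (1). □
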